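# On the Implicit Bias of Adaptive Optimization with Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comp-AMS (Li, Karimi and Li, 2022) compresses gradients with error feedback and builds its moment estimates from the compressed messages. It converges at the rate of uncompressed AMSGrad. We ask whether such a method also finds the same solution, and show that it does not, even with vanishing step sizes. On separable data, full-batch Adam is known to maximize the $\ell_\infty$ margin. We prove that Top-$k$ with error feedback moves this bias to the $\ell_3$ margin. For Top-1 and $\beta_2$ close to one, the iterates attain at least $0.48$ of the optimal $\ell_3$ margin on every separable dataset, while their worst-case fraction of the optimal $\ell_p$ margin is $\Theta(d^{-|1/p-1/3|})$. Block-Sign moves the bias to $\ell_2$. For Comp-AMS on least squares we obtain the same two norms, in the Top-$k$ case for a single equation.

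## 1 Introduction

Large models are commonly trained by adaptive methods on several machines, and they usually have many parameter vectors that fit the training data. A modification of the optimizer can therefore matter in two ways:

- It can change how fast the training loss decreases.
- It can change which solution is selected. This *implicit bias* determines the predictions on new data.

**Gradient compression.** To save communication, a worker may send only the largest coordinates of its gradient, or only their signs. With *error feedback*, it stores what was left out and adds it to the next gradient. For SGD this restores the convergence rate. On least squares it also restores the bias toward the minimum $\ell_2$-norm solution (Karimireddy et al., 2019).

**Adaptive optimization.** Li, Karimi and Li (2022) extend the statement about rates to AMSGrad. Their method, Comp-AMS, keeps both moment estimates on the server, so the second moment is an average of squared *messages*. Their analysis uses only that the resulting denominator is monotone and bounded. It leaves open which solution is selected.

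A heuristic suggests the answer. Error feedback preserves sums of gradients, but it need not preserve sums of squares. Under Top-$k$, coordinate $j$ of a slowly varying gradient $g$ accumulates to a level of about $\lambda=\|g\|_1/k$ and is then sent in one piece. Its second moment is then about $\lambda|g_j|$, and its speed is about $\sqrt{|g_j|/\lambda}$. This is steepest descent for the $\ell_3$ norm. In reality the level fluctuates and couples all coordinates, and the heuristic is not exact. We prove that its conclusion holds up to a factor that does not depend on the dimension.

**Our contributions.** We study full-batch gradients, for Comp-AMS and for its version without the running maximum, which we call Comp-Adam.

- Comp-Adam with Top-$k$ approximately maximizes the $\ell_3$ margin (Theorem 1). The result allows momentum, a fixed $\beta_2$, arbitrary tie-breaking, and any step sizes that decrease to zero with infinite sum. No other exponent has this property (Theorem 2).
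- Comp-Adam with Block-Sign maximizes the $\ell_2$ margin, up to a factor that tends to one as $\beta_2\to1$ (Theorem 3).
- On least squares, Comp-AMS with Block-Sign approaches the minimum $\ell_2$-norm solution. With Top-$k$ and one equation, it approximately minimizes the $\ell_3$ norm (Theorem 4).

## 2 Related Work

### 2.1 Compressed Gradients with Error Feedback

**Convergence.** Error feedback goes back to Seide et al. (2014) and was analyzed by Stich et al. (2018). Rates for adaptive versions are given by Zhong et al. (2021), Li, Karimi and Li (2022), and Modoranu et al. (2024).

**Selected solution.** Karimireddy et al. (2019) show that SGD with error feedback stays close to the span of its gradients. B. Li et al. (2023) extend this, in expectation, to compressed error buffers. We know of no earlier margin theorem for an adaptive method with error feedback.

**Scheduling.** With a constant input, Top-1 with error feedback is the Reduce-Max rule for bamboo garden trimming (Gąsieniec et al., 2017). Bilò et al. (2022) and Kuszmaul (2022) bound its backlog by a constant. Our Lemma 3 is a Top-$k$ version of their bound, with a worse constant.

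### 2.2 Implicit Bias of Adaptive Optimization

On separable data, gradient descent maximizes the $\ell_2$ margin (Soudry et al., 2018), and steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018). Wilson et al. (2017) give an example where adaptive methods select a poor solution.

The closest result to ours is by Zhang, Zou and Cao (2024): full-batch Adam with $\epsilon=0$ and suitably decaying steps maximizes the $\ell_\infty$ margin. This bias can change under per-sample updates (Baek et al., 2025) or other step schedules (Gronich and Vardi, 2026). The square-root speed above is also that of Padam with exponent $1/4$ (Chen et al., 2020), where it is imposed by design.

## 3 Compressed Adaptive Optimization

### 3.1 Gradient Compressors

We use the two compressors of Comp-AMS. Blocks normally correspond to layers, so our linear models have one block.

**Definition 1 (Top-$k$).** $\mathcal C(x)$ keeps $k$ entries of $x\in\mathbb R^d$ of largest magnitude and sets the others to zero. Ties are broken arbitrarily.

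**Definition 2 (Block-Sign).** $\mathcal C(x)=\mathrm{sign}(x)\|x\|_1/d$, where $\mathrm{sign}(0)$ is either $1$ or $-1$.

Both satisfy $\|x-\mathcal C(x)\|_2\le q\|x\|_2$, with $1-q^2=k/d$ and $1-q^2=1/d$, respectively.

### 3.2 Comp-AMS and Comp-Adam

Workers that compute the same full gradient and break ties in the same way send identical messages. We therefore omit the worker index.

> **Algorithm 1.** Fix $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Set $e_1=m_0=v_0=\hat v_0=0$. For $t=1,2,\dots$:
>
> 1. The worker computes $g_t=\nabla f(\theta_t)$, sends $c_t=\mathcal C(g_t+e_t)$, and stores $e_{t+1}=e_t+g_t-c_t$.
> 2. The server sets $m_t=\beta_1m_{t-1}+(1-\beta_1)c_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)c_t^2$.
> 3. It sets $\hat v_t=\max(\hat v_{t-1},v_t)$ (Comp-AMS) or $\hat v_t=v_t$ (Comp-Adam).
> 4. It updates $\theta_{t+1}=\theta_t-\eta_tu_t$, where $u_t=m_t/\sqrt{\hat v_t}$ and $0/0=0$.

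As in Zhang, Zou and Cao (2024), the stabilizer $\epsilon$ is zero. A positive one would eventually dominate the denominator as the gradients vanish. Put

$$\alpha=1-\beta_2,\qquad \delta=\frac{1-\beta_2}{\min\{1-q^2,\ 1-\beta_1\}}.$$

For Top-$k$, a small $\delta$ means that the second moment averages over many more than $d/k$ rounds, and over many more rounds than the momentum does.

## 4 Implicit Bias Analysis

Let $z_1,\dots,z_N\in\mathbb R^d$ be the feature vectors multiplied by their labels, and let $\mathcal G$ be their convex hull.

**Assumption 1 (Separable data).** $0\notin\mathcal G$, and $f(\theta)=\sum_i\ell(\langle z_i,\theta\rangle)$ with $\ell(a)=e^{-a}$ or $\ell(a)=\log(1+e^{-a})$.

**Assumption 2 (Step sizes).** The $\eta_t$ are non-increasing, $\eta_t\to0$, and $\sum_t\eta_t=\infty$.

**Assumption 3 (Support, for Top-$k$ only).** Every vector in $\mathcal G$ has at least $k$ nonzero entries.

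For $p\in[1,\infty]$, define the optimal margin and the fraction of it attained by $\theta$:

$$\gamma_p=\max_{\|\theta\|_p\le1}\min_i\langle z_i,\theta\rangle,\qquad M_p(\theta)=\frac{\min_i\langle z_i,\theta\rangle}{\gamma_p\|\theta\|_p}\le1 .$$

Let $\kappa=k\max_{g\in\mathcal G}\|g\|_\infty/\|g\|_1$. The condition $\kappa\le1$ says that no coordinate holds more than a $1/k$ share of a gradient's $\ell_1$ norm. It implies Assumption 3, and it always holds for $k=1$. All proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $C,\delta_0>0$ such that, under Assumptions 1–3 and $\delta\le\delta_0$, Comp-Adam with Top-$k$ satisfies*

$$\liminf_{t\to\infty}M_3(\theta_t)\ \ge\ \frac{1-C\delta^{1/4}}{(6+3\kappa)^{1/3}} .$$

For $\kappa\le1$ and small $\delta$, the right side exceeds $0.48$. The next result shows that the exponent $3$ is forced.

**Theorem 2.** *Let $d_0=d-1\ge1$, $k\le d_0^{1/3}$ and $\delta\le\delta_0$. Take the single example $z=(1,d_0^{-2/3},\dots,d_0^{-2/3})$. Under Assumptions 1–2, Comp-Adam with Top-$k$ satisfies, for every $p\in[1,\infty]$,*

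$$\limsup_{t\to\infty}M_p(\theta_t)\le 8\,d_0^{-|1/p-1/3|}.$$

Comparison of norms gives $M_p\ge d^{-|1/p-1/3|}M_3$ whenever the margin is positive. The two theorems therefore match.

**Corollary 1.** *For Top-1 and $\delta\le\delta_0$, the infimum of $\liminf_tM_p(\theta_t)$ over separable datasets in $\mathbb R^d$ is $\Theta(d^{-|1/p-1/3|})$, uniformly in $p$.*

**Block-Sign.** Uncompressed Adam owes its $\ell_\infty$ bias to its resemblance to sign descent. Sending signs removes that bias.

**Theorem 3.** *Under Assumptions 1–2 and $\delta<1/4$, Comp-Adam with Block-Sign satisfies $\liminf_tM_2(\theta_t)\ge\sqrt{1-16\delta^2}$.*

**The running maximum.** The same norms appear for Comp-AMS with a constant step size.

**Theorem 4.** *Let $f(\theta)=\frac12\|X\theta-b\|_2^2$, where $b\ne0$ and $X\theta=b$ is solvable. Run Comp-AMS from $\theta_1=0$ with $\eta_t=\eta$. In both cases below, $X\theta_t\to b$ for all small $\eta$.*

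*(a) With Block-Sign, $\limsup_t\|\theta_t-X^+b\|_2=O(\eta)$ as $\eta\to0$, where $X^+b$ is the minimum $\ell_2$-norm solution.*

*(b) With Top-$k$, let $X$ be a single row $x$ without zero entries, and put $\kappa=k\|x\|_\infty/\|x\|_1$. Then*

$$\limsup_{\beta_2\to1}\ \limsup_{\eta\to0}\ \limsup_{t\to\infty}\|\theta_t\|_3\le(6+3\kappa)^{1/3}\min\{\|\theta\|_3:\langle x,\theta\rangle=b\}.$$

In case (b), uncompressed AMSGrad moves along $\mathrm{sign}(x)$ and so selects the minimum $\ell_\infty$-norm solution. For $x=(1,a,\dots,a)$ and $a\downarrow0$, that solution has $d^{1/3}$ times the minimal $\ell_3$ norm.

## 5 Examples

### 5.1 Compression Can Change the Test Error

Consider the data of Wilson et al. (2017). The first three features of an example are its label, $1$ and $1$. Each positive example has one further feature equal to $1$, and each negative example has five. These further features are private to the example, so test points are classified by the first three weights alone.

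Here $\gamma_\infty=4$, and every maximizer has its first three weights equal to $1$. The $\ell_\infty$-margin solution thus misclassifies every negative test point.

Now take Top-1 with small $\delta$, and rescale a late iterate to have margin one. Since $\gamma_3\ge1$, Theorem 1 gives $\|\theta_t\|_3^3<10$. Suppose the first three weights do not classify some class correctly. Then each training example of that class gets margin at least one from its private features, which adds at least $1/25$ to $\|\theta_t\|_3^3$. Hence, with at least 250 examples per class, the compressed method eventually makes no test errors.

### 5.2 The Constant Cannot Be One

Take $k=1$ and the single example $z=(1,0.6)$. With this constant input the two coordinates are sent alternately, so they have equal mean speed. By Lemma 1 the direction of $\theta_t$ tends to $(1,1)$, where $M_3<0.99$. This holds however small $\delta$ is.

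The order $\kappa^{-1/3}$ is also necessary. For $k=d$ and $z=(1,a,\dots,a)$, the limiting direction is $(1,\dots,1)$. As $a\downarrow0$, we have $\kappa\to d$ and $M_3\to d^{-1/3}$.

### 5.3 Discussion

The results concern exact gradients and identical workers. They do not cover minibatch noise or different local objectives. For Comp-AMS with Top-$k$ we treat only one equation, because with several the running maximum mixes different gradient directions.

We have not optimized $C$ and $\delta_0$. The Top-$k$ experiments of Li, Karimi and Li have $\delta=0.1$, a value that our constants do not certify. The best constant for Top-1 as $\delta\to0$ lies between $9^{-1/3}$ and $0.99$, and we have not determined it.

## 6 Conclusion

When the second moment is computed from compressed messages, the compressor decides which norm an adaptive method favors. Error feedback does not undo this effect. Top-$k$ replaces the $\ell_\infty$ bias by an approximate $\ell_3$ bias, and Block-Sign replaces it by an $\ell_2$ bias.

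## A Proof of the Main Results

### A.1 Proof of Theorem 1

We first set up notation used throughout the appendix. The conjugate exponent of $p$ is $p'$.

**Frozen orbits.** A *frozen orbit* with input $g$ is a bounded sequence $(e_t,c_t,m_t,v_t)$ that obeys lines 1–2 of Algorithm 1 with $g_t\equiv g$. It is either two-sided ($t\in\mathbb Z$) or one-sided ($t\ge1$, started from zero). A *mean velocity* for $g$ is a vector

$$\bar u=\mathbb E[m_0/\sqrt{v_0}],$$

where the expectation is over a stationary random two-sided orbit with input $g$.

Write $\mathsf A_t(x_s)=\alpha\sum_{s\le t}\beta_2^{t-s}x_s$, summing over the rounds of the orbit. Then $v_t=\mathsf A_t(c_s^2)$. Summation by parts gives

$$\mathsf A_t(x_s-x_{s-1})=\alpha\,(x_t-\text{a convex combination of earlier values of }x).\tag{1}$$

For $\delta<1/4$ we have $\beta_2^{-1/2}\le1+\alpha$. Hence $\omega=\beta_1/\sqrt{\beta_2}$ satisfies $1-\omega\ge(1-\delta)(1-\beta_1)$. Since $v_t\ge\beta_2^sv_{t-s}$, the following hold coordinatewise, both in Algorithm 1 and on frozen orbits:

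$$\frac{|m_t|}{\sqrt{v_t}}\le(1-\beta_1)\sum_{s\ge0}\omega^s\frac{|c_{t-s}|}{\sqrt{v_{t-s}}},\qquad \frac{|c_t|}{\sqrt{v_t}}\le\alpha^{-1/2}.\tag{2}$$

**Normalization.** By Lemma 1, it suffices to consider a mean velocity for an input without zero entries. Flip signs and rescale so that the input is $\pi>0$ with $\sum_j\pi_j=k$. Then $\pi_j\le\kappa$. Put

$$\bar\pi=k/d,\qquad\rho=\delta^{1/4},\qquad R=\lceil\rho/\alpha\rceil,\qquad\pi_0=10/R.$$

We have $\alpha\le\delta\bar\pi$, and this remains true after zero coordinates are deleted. Therefore $\alpha R\le2\rho$, $\beta_2^{-2R}=1+O(\rho)$ and $\pi_0\le10\rho^3\bar\pi$. Implied constants are absolute, except in Section A.4.

By boundedness, every coordinate of a two-sided orbit is sent infinitely often in both directions of time. Thus, on either kind of orbit,

$$e_{t,j}+\pi_j=r_{t,j}\pi_j$$

for an integer $r_{t,j}\ge1$, the *age* of coordinate $j$. A *cycle* of $j$ runs from a round of age one through the next transmission. A cycle of length $\tau$ sends $\tau\pi_j$, and the numbers $2r_{s,j}-1$ sum to $\tau^2$ over it. Define

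$$Q_{t,j}=\mathsf A_t(2r_{s,j}-1),\qquad y_{t,j}=Q_{t,j}^{-1/2},\qquad\bar y=\mathbb Ey_0,\qquad P=\langle\pi,\bar y\rangle.$$

Note that $y_{t,j}\le\beta_2^{-1/2}y_{t-1,j}$.

Lemma 4 shows that $y_0$ meets the hypotheses of Lemma 5 with $\varepsilon=O(\rho)$. Taking expectations in Lemma 5 and using Jensen's inequality,

$$\|\pi\|_{3/2}^{3/2}\le(1+O(\rho))\sqrt{2+\kappa}\,P,\qquad d\bar\pi^{3/2}+\bar\pi\|\bar y\|_1=O(P),\qquad\|\bar y\|_3^3\le(3+O(\rho))P.\tag{3}$$

It remains to compare $\bar u\ge0$ with $\bar y$.

**Bounding $\bar u$ from above.** Let a cycle of $j$ of length $\tau$ end at round $t$. In $v_{t,j}$ each cycle carries the weight of its last round, so $v_{t,j}\ge\pi_j^2Q_{t,j}$. If $\tau\le R$, then

$$\frac{c_{t,j}}{\sqrt{v_{t,j}}}\le\tau y_{t,j}\le\beta_2^{-R/2}\sum_{s\in\text{cycle}}y_{s,j}.$$

If $\tau>R$, then (2) and $\alpha\le\rho^4\bar\pi$ bound the left side by $\tau/(R\sqrt\alpha)\le\tau\rho\sqrt{\bar\pi}$.

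The cycles partition time, and their lengths are bounded by Lemma 3. Summing over a long interval and using stationarity gives

$$\mathbb E[c_{0,j}/\sqrt{v_{0,j}}]\le\beta_2^{-R/2}\bar y_j+\rho\sqrt{\bar\pi}.$$

By (2), $\bar u_j$ is at most $(1-\delta)^{-1}$ times this quantity. With (3) we obtain

$$\|\bar u\|_3\le(1+O(\rho))(3P)^{1/3}.\tag{4}$$

**Bounding $\bar u$ from below.** Suppose $\pi_j>\pi_0$. By Lemma 3, all cycles of $j$ have length at most $R$. Hence $v_{t,j}\le\beta_2^{-R}\pi_j^2Q_{t,j}$ for every $t$. Lemma 2 with $w_t=y_{t,j}$ gives

$$\bar u_j\ge\beta_2^{R/2}\,\frac{\mathbb E[m_{0,j}y_{0,j}]}{\pi_j}\ge\beta_2^{R/2}\Big(1-\frac{20\alpha}{\pi_0}\Big)\bar y_j=(1-O(\rho))\bar y_j.\tag{5}$$

The other coordinates contribute at most $\pi_0\|\bar y\|_1=O(\rho)P$ to $P$. Thus

$$\langle\pi,\bar u\rangle\ge(1-O(\rho))P>0.\tag{6}$$

Combining (3), (4) and (6),

$$\|\pi\|_{3/2}\|\bar u\|_3\le(1+O(\rho))(6+3\kappa)^{1/3}\langle\pi,\bar u\rangle.$$

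Lemma 1(b) completes the proof. ∎

### A.2 Proof of Theorem 2

There is one example, so by Lemma 1(a) every limiting direction of $\theta_t$ is that of a mean velocity $\bar u$ for $\pi=kz/\|z\|_1$. Here $\bar\pi/2\le\pi_j\le1$. In particular, $\pi_j>\pi_0$ for all $j$ when $\delta_0$ is small.

By (5) and Lemma 4(i), $\bar u_j\ge\sqrt{\pi_j}/2$. By (4) and (6), $\|\bar u\|_3^3\le4\langle\pi,\bar u\rangle$. Hölder's inequality then gives $\langle\pi,\bar u\rangle\le2\sum_j\pi_j^{3/2}$. Since $\gamma_p=\|z\|_{p'}$,

$$M_p(\bar u)=\frac{\langle\pi,\bar u\rangle}{\|\pi\|_{p'}\|\bar u\|_p}\le\frac{4\sum_jz_j^{3/2}}{\|z\|_{p'}\|\sqrt z\|_p}.$$

Finally, $\sum_jz_j^{3/2}=2$, $\|z\|_{p'}\ge\max(1,d_0^{1/3-1/p})$ and $\|\sqrt z\|_p\ge\max(1,d_0^{1/p-1/3})$. ∎

### A.3 Proof of Theorem 3

On a two-sided frozen orbit with input $g\ne0$,

$$\|e_t\|_2\le\frac q{1-q}\|g\|_2\le\frac{2\|g\|_2}{1-q^2}.$$

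All entries of $v_t$ are equal, and we write $w_t$ for their inverse square root. By (1), $\|\mathsf A_t(c_s)\|_2\ge(1-4\delta)\|g\|_2$. Jensen's inequality then bounds $v_t$ from below, so $w_t$ is bounded.

Lemma 2 gives $\|\bar u-g\,\mathbb Ew_0\|_2\le4\delta\|g\|_2\,\mathbb Ew_0$. Hence $\bar u\ne0$, and the cosine between $\bar u$ and $g$ is at least $\sqrt{1-16\delta^2}$. Apply Lemma 1(b). ∎

### A.4 Proof of Theorem 4

Here constants may depend on everything except $\eta$ and the round.

**Convergence.** We have $\|u_t\|_\infty\le\alpha^{-1/2}$. So for any fixed $t_0$,

$$\sum_{t\le t_0}c_t=t_0g_1-e_{t_0+1}+O(\eta).$$

For small $\eta$, the residual $e_{t_0+1}$ is bounded independently of $t_0$. Choose $t_0$ large. Then all entries of $\hat v_{t_0}$ exceed a positive constant. In (a) this uses that they are equal and $g_1\neq0$. In (b) it uses that $g_1$ has no zero entry.

For $t\ge t_0$, the matrices $D_t=\mathrm{diag}(\hat v_t^{-1/2})$ are non-increasing, so $\sum_t\|D_t-D_{t+1}\|=O(1)$. We use a virtual iterate, as Li, Karimi and Li do. Put $\mathcal R_t=e_t+\frac{\beta_1}{1-\beta_1}m_{t-1}$ and $\tilde\theta_t=\theta_t-\eta D_t\mathcal R_t$. Then $m_t=g_t+\mathcal R_t-\mathcal R_{t+1}$, and

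$$\tilde\theta_{t+1}=\tilde\theta_t-\eta D_tg_t+\eta(D_t-D_{t+1})\mathcal R_{t+1}.\tag{7}$$

The recursions for $e$ and $m$ give, for some $\nu<1$,

$$\|\mathcal R_t\|=O\Big(\sum_{s<t}\nu^{t-s}\|g_s\|\Big).\tag{8}$$

Suppose $f(\theta_t)\le f(0)+1$ for all $t\le T$. In these rounds $g_t$, $\mathcal R_{t+1}$ and $\hat v_t$ are bounded, so $D_t\succeq aI$ for a constant $a>0$. Smoothness and (7) give

$$f(\tilde\theta_{t+1})\le f(\tilde\theta_t)-a\eta\|g_t\|^2+O(\eta^2)(\|g_t\|^2+\|\mathcal R_t\|^2)+O(\eta)\|D_t-D_{t+1}\|.$$

Summing and using (8), we get for small $\eta$

$$f(\theta_{T+1})+\frac{a\eta}2\sum_{t\le T}\|g_t\|^2\le f(0)+O(\eta).$$

By induction this holds for all $T$. Thus $g_t\to0$ and $X\theta_t\to b$.

**Part (a).** Each $D_t$ is a scalar matrix, and $g_t$ lies in the row space of $X$. By (7), the component of $\theta_t$ orthogonal to the row space is $O(\eta)$. The other component tends to $X^+b$.

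**Part (b).** By scaling and sign changes, assume $x=\pi>0$, $\|\pi\|_1=k$ and $b=-1$. Then $g_t=\zeta_t\pi$, where $\zeta_t=\langle\pi,\theta_t\rangle+1$ and $|\zeta_t|\le1+O(\eta)$.

Define $\tilde\zeta_t$ in the same way from $\tilde\theta_t$. Let $\mu_t=\langle\pi,D_t\pi\rangle$, which lies between two positive constants. By (7),

$$|\tilde\zeta_{t+1}|\le(1-\eta\mu_t)|\tilde\zeta_t|+O(\eta^2)\|\mathcal R_t\|+O(\eta)\|D_t-D_{t+1}\|.$$

Summing, and using (8) and $|\zeta_t-\tilde\zeta_t|=O(\eta)\|\mathcal R_t\|$, gives

$$\eta\sum_{t\ge t_0}\mu_t|\zeta_t|\le1+O(\eta).\tag{9}$$

Take any sequence of step sizes tending to zero, and one round for each. Since $|\zeta_{t+1}-\zeta_t|=O(\eta)$, the trajectories around these rounds converge along a subsequence to a frozen orbit with input $\zeta\pi$, where $|\zeta|\le1$. The orbit is one-sided if the rounds stay bounded, and it is zero if $\zeta=0$. Hence, uniformly in $t$, the vector $v_t$ is within $o(1)$ of $\zeta^2V$, for some $|\zeta|\le1$ and some second moment $V$ of a frozen orbit with input $\pi$.

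On such an orbit,

$$c_{t,j}^2=\pi_j^2(2r_{t,j}-1)+e_{t,j}^2-e_{t+1,j}^2.$$

So (1) and Lemma 3 give $|V_j-\pi_j^2Q_j|\le100\alpha$.

From now on, $o(1)$ refers to $\eta\to0$ followed by $\beta_2\to1$, uniformly in $t$. Inequalities (i) and (iii) of Lemma 4 are preserved when $Q$ is multiplied by $\zeta^2\le1$, and under coordinatewise maxima. Thus $\hat Q_{t,j}=\hat v_{t,j}/\pi_j^2$ satisfies

$$\pi_j\hat Q_{t,j}\le2+\pi_j+o(1),\qquad\pi_j\hat Q_{t,j}\le(\pi_j+2\pi_i)\hat Q_{t,i}+o(1).$$

At round $t_1=\max(t_0,\lceil\alpha^{-2}\rceil)$ we have $\zeta=1$ and $\mathsf A_{t_1}(1)=1-o(1)$. Lemma 4(ii) and the monotonicity of $\hat v$ give $\sum_j1/\hat Q_{t,j}\le k+o(1)$ for all $t\ge t_1$. In particular, $\hat Q_{t,j}\ge1/(2k)$.

Lemma 5 therefore applies to $\hat Q_t^{-1/2}=D_t\pi$ with $\varepsilon=o(1)$. It yields

$$\|D_t\pi\|_3\le(1+o(1))(6+3\kappa)^{1/3}\mu_t/\|\pi\|_{3/2}\qquad(t\ge t_1).$$

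By (7), $\theta_T=-\eta\sum_{t_1\le t<T}\zeta_tD_t\pi+O(\eta)$. Now apply (9), and note that the minimal $\ell_3$ norm is $1/\|\pi\|_{3/2}$. ∎

### A.5 Intermediate Lemmata

The first lemma combines averaging by invariant measures (Artstein and Vigodner, 1996) with the usual margin argument for steepest descent (Gunasekar et al., 2018).

**Lemma 1.** *Run Comp-Adam under Assumptions 1–2 with $\delta<1/4$. For Top-$k$, also impose Assumption 3. Let $S_T=\sum_{t\le T}\eta_t$.*

*(a) Every sequence $T\to\infty$ has a subsequence along which*

$$\frac{\theta_{T+1}}{S_T}\to-\mathbb E\bar u,\qquad\liminf\frac{\min_i\langle z_i,\theta_{T+1}\rangle}{S_T}\ge\mathbb E\langle g,\bar u\rangle.$$

*Here $g$ is a random vector with $-g\in[1,N]\cdot\mathcal G$, and $\bar u$ is a mean velocity for $g$. For Top-$k$, $\bar u$ vanishes off the support of $g$, and on the support it is a mean velocity for the restricted input.*

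*(b) If all such pairs satisfy $\langle g,\bar u\rangle\ge a\|g\|_{p'}\|\bar u\|_p>0$, then $\liminf_tM_p(\theta_t)\ge a$.*

*Proof.* For the exponential loss, let $Z$ be the list of examples. For the logistic loss, let it be the list of their nonempty subset sums. Put $\Phi(\theta)=\log\sum_{z\in Z}e^{-\langle z,\theta\rangle}$. Then $f=\psi(\Phi)$, with $\psi(x)=e^x$ or $\psi(x)=\log(1+e^x)$, respectively. In both cases $\log\psi'$ is Lipschitz, $\Phi$ has bounded Hessian, and

$$-\nabla\Phi\in[1,N]\cdot\mathcal G,\qquad\min_i\langle z_i,\theta\rangle\ge-\Phi(\theta).$$

Write $g_t=\sigma_t\nabla\Phi(\theta_t)$, where $\sigma_t=\psi'(\Phi(\theta_t))$. By (2), $u_t$ is bounded. Hence $\sigma_{t+1}/\sigma_t\to1$ and $\nabla\Phi(\theta_{t+1})-\nabla\Phi(\theta_t)\to0$. Since $q,\beta_1,\beta_2<1$, the state

$$\xi_t=(g_t/\sigma_t,\ e_t/\sigma_t,\ c_t/\sigma_t,\ m_t/\sigma_t,\ v_t/\sigma_t^2,\ u_t,\ I_t)$$

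stays in a compact set. Here $I_t$ is the selected index set or the sign vector. Set $\xi_t=\xi_1$ for $t\le0$.

Draw $t\le T$ with probability $\eta_t/S_T$, and consider the law of $(\xi_{t+s})_{s\in\mathbb Z}$. By compactness, these laws converge weakly along a subsequence. A shift changes the law by at most $2\eta_1/S_T$ in total variation, so the limit is stationary.

The compressors are positively homogeneous, and their graphs are closed when all tie-breaks are allowed. Since $S_T\to\infty$, the limit is therefore supported on two-sided frozen orbits. Their input $g$ is shift-invariant, so the conditional law given $g$ is also stationary. Put $\bar u=\mathbb E[u_0\mid g]$.

By continuity, $u_{0,j}=m_{0,j}/\sqrt{v_{0,j}}$ wherever $v_{0,j}>0$. Boundedness of $e$ forces $v_{0,j}>0$ when $g_j\ne0$. For Block-Sign this gives $v_{0,j}>0$ for all $j$.

For Top-$k$, suppose $g_j=0$. Once $j$ is selected, its entry of $g+e_t$ stays zero. The coordinates in the support of $g$, of which there are at least $k$, always have nonzero entries. So $j$ is selected at most once, and by stationarity almost surely never. By (2), the inequality

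$$|u_{0,j}|\le\alpha^{-1/2}\sum_{s\ge0}\omega^s\mathbf 1[j\in I_{-s}]$$

holds in the limit. Hence $u_{0,j}=0$.

Weak convergence gives $\theta_{T+1}/S_T\to-\mathbb Eu_0$. Taylor's formula and $\sum_{t\le T}\eta_t^2=o(S_T)$ give $\Phi(\theta_{T+1})/S_T\to-\mathbb E\langle g,u_0\rangle$. This proves (a).

For (b), Hölder's inequality gives $\|g\|_{p'}\ge\gamma_p$. So $\mathbb E\langle g,\bar u\rangle$ is positive and at least $a\gamma_p\|\mathbb E\bar u\|_p$. By (a), positivity forces $\mathbb E\bar u\ne0$, and the claim follows on dividing. ∎

**Lemma 2.** *Let $w_t>0$ be a bounded scalar process with $w_t\le(1+\alpha)w_{t-1}$, jointly stationary with a two-sided frozen orbit with input $g$. If $|e_t|\le E$ in some seminorm, then*

$$|\mathbb E[w_0m_0]-g\,\mathbb Ew_0|\le2\alpha E\,\mathbb Ew_0.$$

*Proof.* Put $\mathcal E_t=(1-\beta_1)\sum_{s\ge0}\beta_1^se_{t-s}$. Then $m_t=g+\mathcal E_t-\mathcal E_{t+1}$ and $|\mathcal E_t|\le E$. By stationarity, the difference to be bounded equals $\mathbb E[\mathcal E_0(w_0-w_{-1})]$. Also,

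$$\mathbb E|w_0-w_{-1}|=2\,\mathbb E(w_0-w_{-1})_+\le2\alpha\,\mathbb Ew_0.\qquad∎$$

The remaining lemmas use the Top-$k$ notation of Section A.1. Let $h_t=\|e_{t+1}\|_\infty$, so that every entry sent in round $t$ is at least $h_t$. Before the start of a one-sided orbit, set $e$ and $h$ to zero.

From $\|e_{t+1}\|_1\le(1-k/d)(\|e_t\|_1+k)$ we get $\|e_t\|_1\le d$. Counting the mass sent in round $t$ gives

$$kh_t\le k+\|e_t\|_1-\|e_{t+1}\|_1.\tag{10}$$

**Lemma 3.** *On every frozen orbit with input $\pi$, we have $h_t\le10$.*

*Proof.* Fix $t$, and let $H(s)=\min_{t-s<t'\le t}h_{t'}$. By (10), $H(s)<2$ for large $s$. Let $\varphi(x)$ be the $\lceil x\rceil$-th largest entry of $\pi$, so that $\int_0^d\varphi=k$.

Suppose $H(s)\ge2$. The last $s$ rounds contain $ks$ transmissions, each of size at least $2$. A transmission that is not the first of its coordinate in these rounds consists of input received during them. That input totals $ks$, so there are at most $ks/2$ such transmissions. Hence at least $ks/2$ distinct coordinates are sent, and one of them has $\pi_j\le\varphi(ks/2)$.

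This coordinate is sent with size at least $H(s)$. If $H(2s)<H(s)$, its residual was at most $H(2s)$ fewer than $2s$ rounds earlier. In either case,

$$H(s)-H(2s)\le2s\,\varphi(ks/2)\le\frac8k\int_{ks/4}^{ks/2}\varphi.$$

Sum over $s=1,2,4,\dots$ until $H$ falls below $2$. The intervals of integration are disjoint, so $h_t=H(1)\le2+8$. ∎

**Lemma 4.** *On every frozen orbit with input $\pi$, for all $t,i,j$:*

*(i) $\pi_jQ_{t,j}\le2(1+\delta)+\pi_j$;*

*(ii) $\sum_j1/Q_{t,j}\le(1+2\delta)k/\mathsf A_t(1)^2$;*

*(iii) $\pi_jQ_{t,j}\le\big[\pi_j+2\beta_2^{-2R}(\pi_i+\pi_0)\big]Q_{t,i}$.*

*Proof.* (i) We have $\pi_j(2r_{s,j}-1)=2e_{s,j}+\pi_j\le2h_{s-1}+\pi_j$. By (10) and (1), $\mathsf A_t(h_{s-1})\le1+\alpha d/k\le1+\delta$.

(ii) Fix $j$ and $x>0$. Write $r_s=r_{s,j}$ and $F_s=(x-r_s)_+^2\in[0,x^2]$, with $F_0=0$ on a one-sided orbit. Then

$$2r_s-1-2x+x^2\mathbf 1[r_s=1]\ge F_s-F_{s-1}.$$

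Indeed, for $r_s=1$ the left side is $(1-x)^2\ge F_s$. For $r_s>1$ it is $(r_s-x)^2-(r_s-1-x)^2$, and $(r-x)_+^2$ is non-decreasing in $r$.

Put $p_j=\mathsf A_t(\mathbf 1[r_s=1])$. Averaging and using (1) gives

$$Q_{t,j}\ge2x\,\mathsf A_t(1)-x^2(p_j+\alpha).$$

Maximizing over $x$ gives $Q_{t,j}\ge\mathsf A_t(1)^2/(p_j+\alpha)$. Exactly $k$ coordinates have age one in each round, except in the first round of a one-sided orbit. So $\sum_jp_j\le k+\alpha d$, and (ii) follows.

(iii) For a round $s$, let $s^-=s-r_{s,i}$ be the last earlier round in which $i$ was sent. Let $\tau_s$ be the length of the cycle that ended then. If there is no such round, set $s^-=\tau_s=0$. Put $L_s=\min(\tau_s,R)$. The selection rule and Lemma 3 give

$$e_{s^-+1,j}\le\min(\pi_i\tau_s,10)\le(\pi_i+\pi_0)L_s.$$

Since round $s^-$, coordinate $j$ has received input $\pi_jr_{s,i}$. Therefore

$$\pi_j(2r_{s,j}-1)\le\pi_j(2r_{s,i}-1)+2(\pi_i+\pi_0)L_s.\tag{11}$$

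If $r_{s,i}>L_s$, then $2L_s\le2r_{s,i}-1$. Otherwise, reflect $s$ to the round $s'=s^--r_{s,i}+1$ of the previous cycle. Its age is $\tau_s-r_{s,i}+1$, so

$$2L_s\le2\tau_s=(2r_{s,i}-1)+(2r_{s',i}-1).$$

The map $s\mapsto s'$ is injective, and $0<s-s'\le2R$. Hence $2\mathsf A_t(L_s)\le(1+\beta_2^{-2R})Q_{t,i}$. Averaging (11) proves (iii). ∎

**Lemma 5.** *Let $0\le\varepsilon\le1$. Suppose $y>0$ satisfies, for all $i,j$,*

$$\pi_j\le(1+\varepsilon)(2+\pi_j)y_j^2,\qquad\|y\|_2^2\le(1+\varepsilon)k,\qquad\pi_jy_i^2\le[\pi_j+(2+\varepsilon)\pi_i+\varepsilon\bar\pi]\,y_j^2.$$

*Then*

$$\|\pi\|_{3/2}^{3/2}\le(1+\varepsilon)\sqrt{2+\kappa}\,\langle\pi,y\rangle,\qquad d\bar\pi^{3/2}+\bar\pi\|y\|_1=O(\langle\pi,y\rangle),\qquad\|y\|_3^3\le(3+O(\varepsilon))\langle\pi,y\rangle.$$

*Proof.* Let $\phi(x)=x^{3/2}(2+x)^{-1/2}$. The first hypothesis gives

$$\langle\pi,y\rangle\ge(1+\varepsilon)^{-1/2}\sum_j\phi(\pi_j).$$

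Since $\pi_j\le\kappa$, the first claim follows.

The function $\phi$ is convex, because it is the perspective of $x^{3/2}$ restricted to a line. So $\sum_j\phi(\pi_j)\ge d\phi(\bar\pi)\ge d\bar\pi^{3/2}/\sqrt3$. Also $\|y\|_1\le\sqrt d\,\|y\|_2\le d\sqrt{2\bar\pi}$. This proves the second claim.

For the third, we have for all $i,j$

$$\pi_jy_i^3\le\pi_jy_j\,y_i^2+[(2+\varepsilon)\pi_i+\varepsilon\bar\pi]\,y_i\,y_j^2.$$

If $y_i\le y_j$, the first term on the right suffices. If $y_i>y_j$, multiply the third hypothesis by $y_i$ and use $y_iy_j^2\le y_jy_i^2$ in its first term. Summing over $i$ and $j$,

$$k\|y\|_3^3\le\|y\|_2^2\,\big[(3+\varepsilon)\langle\pi,y\rangle+\varepsilon\bar\pi\|y\|_1\big].$$

The second hypothesis and the second claim finish the proof. ∎
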